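\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\bX{\mathbf{X}}
\def\bx{\mathbf{x}}
\def\bJ{\mathbf{J}}
\def\bQ{\mathbf{Q}}
\def\bI{\mathbf{I}}
\def\bh{\mathbf{h}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bz{\mathbf{z}}
\def\bmu{\boldsymbol{\mu}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title[Monotone Detectability in the Plus Phase]{Monotone Detectability of Relative Contrasts in the Plus Phase of Translation Invariant Ising Ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sharp constant for detecting a block signal in a lattice Ising model is determined by the susceptibility $\chi$. Bhattacharya, Mukherjee and Ray asked how it varies with the strength of dependence in the ordered phase. We consider the ordered plus phase of any summable translation invariant Ising ferromagnet on $\Z^d$, and divide the data by the spontaneous magnetization $m$. We prove that the variance of every linear statistic, and the exponential moment of every linear statistic with nonnegative weights, is then nonincreasing in the couplings. In particular $\sqrt{2\chi}/m$, the sharp constant for detecting a relative increase of the mean, strictly decreases with the inverse temperature wherever it is finite. The constant $\sqrt{2/\chi}$ for the external field is shown to be strictly increasing on the whole ordered phase of the square lattice, and in every dimension once $\chi\le(1+m^2)/2$. For this second constant the remaining range in $d\ge3$ is left open. The main tool is a correlation inequality for arbitrary finite ferromagnetic networks with nonnegative fields.
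\end{abstract}

\maketitle

\section{Introduction}

An Ising model on a finite set $V$ is the law
\begin{equation}\label{eq:model}
\P_{\bJ,\bh}(\bX=\bx)\propto\exp\Big(\frac12\bx^\top\bJ\bx+\bh^\top\bx\Big),\qquad \bx\in\{\pm1\}^V .
\end{equation}
Throughout, $\bJ$ is symmetric with zero diagonal and nonnegative entries, and $\bh\in\R_+^V$, where $\R_+=[0,\infty)$. Usually $\bJ=\beta\bQ$, where $\bQ$ describes a network and $\beta$ is the inverse temperature.

On $\Z^d$, call $\bQ$ \emph{admissible} if it is symmetric, nonnegative and translation invariant, has zero diagonal, and satisfies $0<\sum_jQ_{0j}<\infty$. The main example is the nearest neighbor matrix. Let $\P^+_\beta$ be the infinite volume limit of \eqref{eq:model} with $\bJ=\beta\bQ$, zero field and plus boundary condition. Put
\[
m(\beta)=\E^+_\beta X_0,\qquad \chi(\beta)=\sum_{j\in\Z^d}\Cov^+_\beta(X_0,X_j),\qquad \beta_c=\inf\{\beta:m(\beta)>0\}.
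\]
For finitely supported $\bmu$, let $\P^+_{\beta,\bmu}$ have density proportional to $e^{\bmu^\top\bX}$ with respect to $\P^+_\beta$. We observe the spins in a cube with $n$ sites. Let $\mathcal C_s$ be the class of its subcubes with $s$ sites. The problem is to test
\begin{equation}\label{eq:test}
H_0:\bmu=\mathbf 0\qquad\text{vs}\qquad H_1:\bmu\in\Xi(\mathcal C_s,A),
\end{equation}
where $\Xi(\mathcal C_s,A)$ consists of the fields that are at least $A$ on some $S\in\mathcal C_s$ and vanish elsewhere. The risk of a test is its Type I error plus its worst Type II error. A sequence of tests is asymptotically powerful if the risk tends to $0$, and asymptotically powerless if the lower limit of the risk is at least $1$.

Sharp constants for independent data were obtained in \cite{ADH,ACD}, and detection rates under Ising dependence in \cite{MMY,DMMY}. Bhattacharya, Mukherjee and Ray \cite{BMR} showed that the sharp constant on nearest neighbor lattices is governed by $\chi(\beta)$. It can be expressed on two scales. One is the field $A$. The other is the \emph{relative contrast} $\delta$: the signal multiplies the mean of $\sum_{i\in S}X_i$ by $1+\delta$. In units of $\sqrt{\log(n/s)/s}$, the two thresholds are
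\begin{equation}\label{eq:constants}
c_{\rm field}(\beta)=\sqrt{\frac{2}{\chi(\beta)}},\qquad c_{\rm rel}(\beta)=\frac{\sqrt{2\chi(\beta)}}{m(\beta)};
\end{equation}
see Proposition \ref{prop:sharp}. By \cite[Proposition 7]{BMR}, $\chi$ is strictly increasing on $(0,\beta_c)$. The monotonicity of the constant for $\beta>\beta_c$ is posed there as an open question.

The two regimes are quite different. Below $\beta_c$ the spins are centered, so every covariance increases with every coupling by Griffiths' inequality. Monotonicity is even known for the higher cumulants of centered models \cite{CJN}. Above $\beta_c$ a covariance is a difference of two increasing functions, and on inhomogeneous networks the susceptibility can have several peaks. Even qualitative regularity of the ordered phase has required substantial work. Continuity of $m$ on $(\beta_c,\infty)$ is due to Bodineau \cite{Bod} and Raoufi \cite{Rao}. Exponential decay of the nearest neighbor covariances for $d\geq3$ is due to Duminil-Copin, Goswami and Raoufi \cite{DGR}. We know of no earlier monotonicity theorem for $\chi$, with or without a normalization by $m$, that covers the whole ordered phase in $d\ge3$.

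Our results are the following.
\begin{enumerate}
\item[(i)] On any finite ferromagnetic network with nonnegative fields, we bound the nonlinear response of a pair correlation by its linear response times a ratio of magnetizations (Theorem \ref{thm:edge}).
\item[(ii)] For every admissible interaction and all $\beta>\beta_c$, the normalized data $\bX/m(\beta)$ become more concentrated as $\beta$ grows. Their covariance matrix decreases in the positive semidefinite order, and their moment generating function decreases on the positive orthant (Theorem \ref{thm:lattice}). So a positive relative contrast on any fixed finite window carries more information under stronger dependence, and $c_{\rm rel}$ is strictly decreasing wherever it is finite (Corollary \ref{cor:main}).
\item[(iii)] The constant $c_{\rm field}$ is strictly increasing on all of $(\beta_c,\infty)$ for the square lattice (Theorem \ref{thm:planar}). For every admissible interaction it is strictly increasing from any $\beta>\beta_c$ at which $\chi\le(1+m^2)/2$ (Corollary \ref{cor:main}).
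\end{enumerate}
This settles the question of \cite{BMR} in every dimension on the relative scale, and for $d=2$ on both scales. We do not prove that $\chi$ itself is monotone near $\beta_c$ when $d\ge3$.

Section \ref{sec:finite} treats finite networks and Section \ref{sec:lattice} treats lattices. Open problems are in Section \ref{sec:disc}, and proofs and technical lemmas are in Section \ref{sec:proofs}.

\subsection{Notation}
We write $M_S=\sum_{i\in S}X_i$, and $\mathbf 1_S$ for the indicator vector of $S$. Inequalities between vectors or coupling matrices are entrywise. The derivative $\partial_{uw}$ is taken with respect to the single parameter $J_{uw}=J_{wu}$, so that $\partial_{uw}\E f=\Cov(X_uX_w,f)$. We use the following classical facts for nonnegative fields; see \cite{Ellis,FV,LY}.
\begin{itemize}
\item (GKS, FKG) Two products of spins, or two increasing functions, have nonnegative covariance.
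\item (GHS) $\Cov(X_i,X_j)$ is nonincreasing in each coordinate of the field.
\item (Lee--Yang) If every $h_i>0$, then $\E_{\bJ,\bh}\prod_i\zeta_i^{(1-X_i)/2}\neq0$ whenever all $|\zeta_i|\le1$.
\end{itemize}

\section{Interactions on Finite Networks}\label{sec:finite}

\subsection{Arbitrary Networks}
Let $\mathbf m=(m_i)$ and $\bI$ be the mean vector and covariance matrix of $\bX$ under $\P_{\bJ,\bh}$. Thus $\bI$ is the Fisher information for the field.

\begin{theorem}\label{thm:edge}
Let $\bJ\geq0$, $\bh\in\R_+^V$ and $u\ne w$. Moments without a subscript refer to $\P_{\bJ,\bh}$.
\begin{enumerate}
\item[(a)] For every $\bmu\in\R_+^V$,
\[
m_u\big\{\E_{\bJ,\bh+\bmu}(X_uX_w)-\E(X_uX_w)\big\}\le \E_{\bJ,\bh+\bmu}(X_u)\,\Cov(X_uX_w,\bmu^\top\bX).
\]
\item[(b)] For every $\ba\in\R^V$,
\[
m_u\,\partial_{uw}\Var(\ba^\top\bX)\le2\Cov(X_u,\ba^\top\bX)\,\Cov(X_uX_w,\ba^\top\bX).
\]
\item[(c)] The quantity $\mathbf m^\top\bI^{-1}\mathbf m$ is nondecreasing in every coupling.
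\end{enumerate}
\end{theorem}

The quantity in (c) is the Fisher information for multiplying all the means by a common factor. It is also the largest squared signal to noise ratio of a linear statistic.

The proof shows that a certain ratio of complex partition functions has nonnegative real part. Its first step, Lemma \ref{lem:ratio}, is an analogue for imaginary fields of the inequality of Ding, Song and Sun \cite{DSS}, and we borrow their double induction. (See \cite{ABBD} for another approach to their inequality.) Part (b) can also be obtained by adding a ghost vertex and expanding \cite[Corollary 1.3]{DSS} to second order. We do not know such a derivation of the nonlinear inequality (a).

\subsection{Homogeneous Networks}
Now let $V$ be a finite abelian group, let $J_{ij}$ depend only on $i-j$, and let $\bh=h\mathbf 1_V$. Examples are tori, hypercubes, circulant graphs and the complete graph. Write $m=\E X_0$ and $\chi=\Var(M_V)/|V|$.

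\begin{theorem}\label{thm:finite}
Let $\bJ\le\bJ'$ be translation invariant couplings on a finite abelian group $V$, and let $h>0$. Mark the quantities belonging to $\bJ'$ with a prime. Then
\begin{align}
\E'\exp(\ba^\top\bX/m')&\le\E\exp(\ba^\top\bX/m)&&\text{for all }\ba\ge0,\label{eq:mgf}\\
\Var'(\ba^\top\bX/m')&\le\Var(\ba^\top\bX/m)&&\text{for all real }\ba,\label{eq:var}\\
\frac{2\chi'-1}{m'^2}+\log m'^2&\le\frac{2\chi-1}{m^2}+\log m^2.\label{eq:chi}
\end{align}
\end{theorem}

There is no restriction on the size of the couplings, and nothing degenerates as $V$ grows. This is what allows us to reach the whole ordered phase. Inequality \eqref{eq:chi} is an equality to first order at $\bJ=0$.

\section{Interactions on Lattices}\label{sec:lattice}

We first justify \eqref{eq:constants}. For nearest neighbors this is essentially \cite[Theorem 6]{BMR}. The statement there has $\chi$ in the numerator of the field threshold, while its proof uses $\sqrt{2/\chi}$. Since the direction matters here, we include a short proof in our setting.

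\begin{prop}\label{prop:sharp}
Let $\bQ$ be admissible, $\beta>\beta_c$ and $\chi(\beta)<\infty$. Suppose $1\ll\log(n/s)\ll s$, and let $A=c\sqrt{\log(n/s)/s}$ with $c>0$ fixed. If $c>c_{\rm field}(\beta)$, a scan test is asymptotically powerful for \eqref{eq:test}. If $c<c_{\rm field}(\beta)$, all tests are asymptotically powerless. The relative contrast produced by $A\mathbf 1_S$, $S\in\mathcal C_s$, is $(1+o(1))A\chi(\beta)/m(\beta)$.
\end{prop}

Our main result compares two plus phases directly.

\begin{theorem}\label{thm:lattice}
Let $d\ge1$ and let $\bJ\le\bJ'$ be admissible couplings on $\Z^d$. Suppose that the zero field plus state of $\bJ$ has magnetization $m>0$. Then the zero field plus states of $\bJ$ and $\bJ'$ satisfy \eqref{eq:mgf} for all finitely supported $\ba\geq0$, and \eqref{eq:var} for all finitely supported real $\ba$. They also satisfy \eqref{eq:chi}, where $\chi,\chi'\in(0,\infty]$.
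\end{theorem}

For a finite nonempty $S\subset\Z^d$ and $\delta>0$ with $(1+\delta)m(\beta)<1$, a unique $A>0$ produces the relative contrast $\delta$ on $S$. Let $D_\beta(S,\delta)$ be the Kullback--Leibler divergence $\mathrm{KL}(\P^+_{\beta,A\mathbf 1_S}\,\|\,\P^+_\beta)$ for this $A$.

\begin{corollary}\label{cor:main}
Let $\bQ$ be admissible and let $\beta_0>\beta_c$.
\begin{enumerate}
\item[(a)] For every $S$ and $\delta>0$, the function $\beta\mapsto D_\beta(S,\delta)$ is nondecreasing on the interval $\{\beta>\beta_c:(1+\delta)m(\beta)<1\}$.
\item[(b)] If $\chi(\beta_0)<\infty$, then $\chi/m^2$ and $c_{\rm rel}$ are finite and strictly decreasing on $[\beta_0,\infty)$. For the nearest neighbor model in any $d\ge2$, this holds on all of $(\beta_c,\infty)$.
\item[(c)] If $\chi(\beta_0)\le(1+m(\beta_0)^2)/2$, then $\chi$ is strictly decreasing, and $c_{\rm field}$ is strictly increasing, on $[\beta_0,\infty)$.
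\end{enumerate}
\end{corollary}

Part (a) is not asymptotic. It applies to windows of any shape, including windows smaller than the correlation length, where a Gaussian approximation is unavailable.

The finiteness assumption in (b) is needed, because inverse square chains can be ordered and have infinite susceptibility \cite{IN}. Part (b) shows that such temperatures always form a single interval adjacent to $\beta_c$.

Some homogeneity is also needed. Take two independent square lattice models, with couplings $\beta$ and $\beta/2$. The combined system is ordered for $\beta>\beta_c$, but its average susceptibility diverges again at $2\beta_c$.

The comparison also gives a short proof of the continuity theorem of \cite{Bod,Rao} on $\Z^d$. Let $p(\beta,h)$ be the pressure. It is jointly continuous, and its right derivative at $h=0$ is $m(\beta)$. Apply \eqref{eq:mgf} on tori with $\ba=t\mathbf 1_V$, then let the volume grow and $h\downarrow0$. For $\beta_c<\beta_0<\beta'$ this gives
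\[
p\big(\beta',t/m(\beta')\big)-p(\beta',0)\le p\big(\beta_0,t/m(\beta_0)\big)-p(\beta_0,0).
\]
Let $\beta'\uparrow\beta$, divide by $t$, and let $t\downarrow0$. The result is $m(\beta)/m(\beta-)\le1$, which is left continuity. Right continuity is standard.

On the square lattice the normalization can be removed at every $\beta>\beta_c$.

\begin{theorem}\label{thm:planar}
For the nearest neighbor model on $\Z^2$, $\chi$ decreases strictly from $\infty$ to $0$ on $(\beta_c,\infty)$. Hence $c_{\rm field}$ increases strictly from $0$ to $\infty$ on this interval.
\end{theorem}

This is the behavior one expects from the known series, but we have not seen a proof. Ours uses the exact expansion of \cite{WMTB}. Together with Corollary \ref{cor:main}, it shows that the two scales move in opposite directions. In the planar ordered phase, stronger dependence makes a given field harder to detect and a given relative contrast easier to detect.

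\section{Discussions}\label{sec:disc}

We expect that $\chi$ is decreasing on all of $(\beta_c,\infty)$ for nearest neighbor models in $d\ge3$. Before the condition of Corollary \ref{cor:main}(c) is met, our results only limit a possible increase: for instance, $\chi(\beta')/\chi(\beta)<m(\beta')^2/m(\beta)^2$ for $\beta_c<\beta<\beta'$. Theorem \ref{thm:finite} also holds at high temperature in a weak field, where $\chi$ does increase with $\beta$. A proof of the full statement must therefore use the fact that the magnetization is spontaneous. It would also be useful to know whether \eqref{eq:mgf} holds for weights of both signs, which would extend Corollary \ref{cor:main}(a) to negative contrasts.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proofs of Results in Section \ref{sec:finite}}

\subsubsection{Proof of Theorem \ref{thm:edge}}
By continuity we may assume that all fields and all off-diagonal couplings are strictly positive. Put $F=X_uX_w$, $\rho=\E F$ and
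\begin{equation}\label{eq:H}
H(\bz)=\frac{\E[(F-\rho)e^{\bz^\top\bX}]}{\E[X_ue^{\bz^\top\bX}]} .
\end{equation}
By Lemma \ref{lem:positive} below, $H$ is holomorphic near $\{\re\bz\ge0\}$ and has nonnegative real part on this set. For real $\ba$ let $\varphi(t)=H(t\ba)$. For real $t$ in its domain,
\[
\varphi(t)=\frac{\E_{\bJ,\bh+t\ba}F-\rho}{\E_{\bJ,\bh+t\ba}X_u}.
\]
Write $Y=\ba^\top(\bX-\mathbf m)$. Then $\varphi(0)=0$,
\[
\varphi'(0)=\frac{\Cov(F,Y)}{m_u},\qquad
\varphi''(0)=\frac{\Cov(F,Y^2)}{m_u}-\frac{2\Cov(F,Y)\Cov(X_u,Y)}{m_u^2}.
\]

(a) Take $\ba=\bmu\ge0$. Then $\re\varphi$ is a nonnegative harmonic function on the right half plane. Harnack's inequality for the half plane gives $\varphi(1)\le\varphi(\varepsilon)/\varepsilon$ for $0<\varepsilon<1$. Hence $\varphi(1)\le\varphi'(0)$, which is (a).

(b) For any real $\ba$ and real $t\to0$,
\[
0\le\re\varphi(\ii t)=-\tfrac12t^2\varphi''(0)+O(t^3).
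\]
So $\varphi''(0)\le0$. This is (b), because $\partial_{uw}\Var(\ba^\top\bX)=\Cov(F,Y^2)$.

(c) Take $\ba=\bI^{-1}\mathbf m$, so that $\Cov(X_u,Y)=m_u$. By (b),
\[
\partial_{uw}(\mathbf m^\top\bI^{-1}\mathbf m)=2\Cov(F,Y)-\Cov(F,Y^2)\ge0 .
\]
This completes the proof. \qed

We will also use (b) in the following form, valid when $m_u>0$:
\begin{equation}\label{eq:negative}
\E[(F-\rho)W^2]\le0\quad\text{for every affine function $W$ of $\bX$ with }\E[X_uW]=0 .
\end{equation}
Indeed, such a function has the form $W=Y-\Cov(X_u,Y)/m_u$, and expanding the square turns \eqref{eq:negative} into (b).

\subsubsection{Proof of Theorem \ref{thm:finite}}
Let $\Delta=\bJ'-\bJ$. We work with the couplings $\bJ+t\Delta$, $0\le t\le1$, and a dot denotes the derivative in $t$. Define
\[
\nu(y)=\frac12\sum_w\Delta_{uw}\Cov(X_uX_w,X_{u+y}),\qquad y\in V .
\]
By translation invariance, $\nu$ does not depend on $u$ and $\sum_y\nu(y)=\dot m$. By GKS, $\nu\ge0$. Writing $(\tau_y\bb)_u=b_{u+y}$, we have
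\begin{equation}\label{eq:conv}
\frac12\sum_w\Delta_{uw}\Cov(X_uX_w,\bb^\top\bX)=\sum_y\nu(y)(\tau_y\bb)_u .
\end{equation}

\emph{Proof of \eqref{eq:mgf}.} Let $\Lambda(\bb)=\log\E e^{\bb^\top\bX}$. The coordinates of $\nabla\Lambda(\bb)$ are the magnetizations in the field $\bh+\bb$. For $\bb\ge0$, Theorem \ref{thm:edge}(a) and \eqref{eq:conv} give
\[
\dot\Lambda(\bb)=\frac12\sum_{u,w}\Delta_{uw}\big\{\E_{\bJ+t\Delta,\bh+\bb}(X_uX_w)-\E(X_uX_w)\big\}
\le\frac1m\sum_y\nu(y)\,\nabla\Lambda(\bb)^\top\tau_y\bb .
\]
The function $\Lambda$ is convex and translation invariant, so
\[
\nabla\Lambda(\bb)^\top(\tau_y\bb-\bb)\le\Lambda(\tau_y\bb)-\Lambda(\bb)=0 .
\]
Therefore $\dot\Lambda(\bb)\le(\dot m/m)\nabla\Lambda(\bb)^\top\bb$. At $\bb=\ba/m$, this says that the total derivative of $\Lambda(\ba/m)$ in $t$ is nonpositive.

\emph{Proof of \eqref{eq:var}.} By Theorem \ref{thm:edge}(b) and \eqref{eq:conv},
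\[
\ba^\top\dot\bI\,\ba\le\frac2m\sum_y\nu(y)\,\ba^\top\bI\,\tau_y\ba\le\frac{2\dot m}m\,\ba^\top\bI\ba .
\]
The last step is the Cauchy--Schwarz inequality, together with $(\tau_y\ba)^\top\bI\,\tau_y\ba=\ba^\top\bI\ba$. Hence $\ba^\top\bI\ba/m^2$ is nonincreasing.

\emph{Proof of \eqref{eq:chi}.} Fix $u\ne w$, and let $F$ and $\rho$ be as before. Put
\[
Y=M_V-\E M_V,\qquad e_1=\Cov(F,Y),\qquad e_2=\Cov(F,Y^2).
\]
By GKS, $\rho\ge m^2$ and
\begin{equation}\label{eq:e1}
e_1\ge\Cov(F,X_u+X_w)=2m(1-\rho).
\end{equation}
Consider
\[
W_1=Y-\frac{\chi}{m},\qquad W_2=X_u+X_w-\frac{1+\rho}{m} .
\]
Then $\E[X_iW_1]=0$ for every $i$, and $\E[X_uW_2]=0$. Using $(F-\rho)(X_u+X_w)=(1-\rho)(X_u+X_w)$, we find
\begin{align*}
\E[(F-\rho)W_1^2]&=e_2-2\chi e_1/m,\\
\E[(F-\rho)W_1W_2]&=-(1+\rho)e_1/m,\\
\E[(F-\rho)W_2^2]&=-2(1-\rho^2).
\end{align*}
Apply \eqref{eq:negative} to $W_1-W_2$, and then use \eqref{eq:e1}:
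\[
e_2\le\frac{2\chi e_1}m-\frac{2(1+\rho)e_1}m+2(1-\rho^2)\le\frac{e_1}m(2\chi-1-\rho)\le\frac{e_1}m(2\chi-1-m^2).
\]
Multiply by $\Delta_{uw}/(2|V|)$ and sum over $u$ and $w$. This gives
\[
\dot\chi\le\frac{\dot m}m(2\chi-1-m^2),
\]
which says exactly that $(2\chi-1)/m^2+\log m^2$ is nonincreasing. \qed

\subsection{Technical Lemmas for Section \ref{sec:finite}}
In both lemmas, all off-diagonal entries of $\bJ$ are strictly positive. For $o\in V$ and $\bz\in\mathbb C^V$ put
\[
Z_o^\pm(\bz)=\sum_{\bx:\,x_o=\pm1}\exp\Big(\frac12\bx^\top\bJ\bx+\bz^\top\bx\Big).
\]

\begin{lemma}\label{lem:ratio}
For all $o\in V$, $\bh\in\R_+^V$ and $\theta\in\R^V$,
\[
|Z_o^-(\bh+\ii\theta)|\le\frac{Z_o^-(\bh)}{Z_o^+(\bh)}\,|Z_o^+(\bh+\ii\theta)| .
\]
\end{lemma}

\begin{proof}
We use induction on $|V|$ and, for fixed $V$ and $o$, on the number of $v\ne o$ with $h_v>0$. If there is no such $v$, reversing all spins gives $Z_o^-(\bh+\ii\theta)=e^{-2h_o}\overline{Z_o^+(\bh+\ii\theta)}$, and equality holds.

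Otherwise pick such a $v$, and put $\lambda=e^{-2h_v}\in(0,1)$. Let $B_{\epsilon\epsilon'}$ be the partition function restricted to $x_o=\epsilon$ and $x_v=\epsilon'$, with field $\bh+\ii\theta$ off $v$ and no field at $v$. Let $b_{\epsilon\epsilon'}>0$ be its value at $\theta=0$. Since $B_{++}$ is a nonzero analytic function of $\theta$, continuity lets us assume $B_{++}\ne0$. Define
\[
R(\zeta)=\frac{B_{-+}+\zeta B_{--}}{B_{++}+\zeta B_{+-}},\qquad
r(\zeta)=\frac{b_{-+}+\zeta b_{--}}{b_{++}+\zeta b_{+-}},\qquad
c=\frac{B_{+-}}{B_{++}},\qquad c_0=\frac{b_{+-}}{b_{++}} .
\]
We must show that $|R(\zeta)|\le r(\lambda)$ when $|\zeta|=\lambda$.

Fixing a spin to $+1$ removes its vertex and adds a positive field at every other vertex. The induction hypothesis on $V\setminus\{v\}$, and on $V\setminus\{o\}$, therefore gives
\[
|R(0)|\le r(0),\qquad |c|\le c_0<1 .
\]
Here $c_0<1$ because $X_v$ has positive mean once $X_o=1$. The induction hypothesis with $h_v$ replaced by $0$ gives $|R|\le r(1)$ on the unit circle. Since $|c|<1$, the maximum principle extends this bound to the closed unit disc.

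Put $p=\lambda(1+c_0)/(1+\lambda c_0)\in(0,1)$. Direct substitution shows that
\[
r(\lambda)=(1-p)r(0)+p\,r(1).
\]
Given $|\zeta|=\lambda$, define $\zeta_1$ by $\zeta_1^{-1}=p\zeta^{-1}-(1-p)c$. Then
\[
|\zeta_1^{-1}|\ge p/\lambda-(1-p)c_0=1,
\]
so $|\zeta_1|\leq1$. The function $R$ is affine in $\zeta/(1+c\zeta)$, and our choice makes
\[
\frac{\zeta}{1+c\zeta}=p\,\frac{\zeta_1}{1+c\zeta_1}.
\]
Hence $R(\zeta)=(1-p)R(0)+pR(\zeta_1)$, and $|R(\zeta)|\le(1-p)r(0)+p\,r(1)=r(\lambda)$.
\end{proof}

Positivity of real parts is a classical way to express the Lee--Yang property \cite{New}. The next lemma is a statement of this kind in which the full correlation $\rho$ is subtracted.

\begin{lemma}\label{lem:positive}
Suppose every $h_i>0$. The function $H$ in \eqref{eq:H} is holomorphic on $\{\re z_i>-h_i\text{ for all }i\}$, and $\re H(\bz)\ge0$ whenever $\re\bz\ge0$.
\end{lemma}

\begin{proof}
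Since $X_u=-\ii e^{\ii\pi X_u/2}$, the denominator in \eqref{eq:H} is a nonzero multiple of a partition function whose fields have positive real parts. It does not vanish, by the Lee--Yang theorem.

Add a vertex $g$ with couplings $J_{ig}=h_i$, and let $\langle\cdot\rangle$ be the zero field model on $V\cup\{g\}$. Conditioning on $X_g=1$ recovers $\P_{\bJ,\bh}$. By spin reversal symmetry,
\[
\langle X_w\mid X_u=1\rangle=\langle X_uX_w\rangle=\rho .
\]
Let $\zeta=(\zeta_i)_{i\ne u}$, with $i=g$ included, range over the closed unit polydisc. Put
\[
G=\prod_{i\ne u}\zeta_i^{(1-X_i)/2},\qquad Z(\zeta)=\langle G\mid X_u=1\rangle,\qquad
\eta(\zeta)=\frac{\langle X_wG\mid X_u=1\rangle}{Z(\zeta)}-\rho .
\]
Given $X_u=1$, all other vertices have strictly positive fields. So $Z$ has no zero on the closed polydisc, again by the Lee--Yang theorem.

We claim that $\re\eta\ge0$. By continuity we may assume that no $\zeta_i$ is zero. Then $G$ adds complex fields with nonnegative real parts. We have $\eta+\rho=(1-R)/(1+R)$, where $R=Z_w^-/Z_w^+$ in the resulting model. By Lemma \ref{lem:ratio}, dropping the imaginary parts of the added fields can only increase $|R|$. By GKS, dropping their real parts increases it further. Thus $|R|\le(1-\rho)/(1+\rho)$, and
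\[
\re\frac{1-R}{1+R}\ge\frac{1-|R|}{1+|R|}\ge\rho .
\]
This proves the claim.

Fix $\lambda$ with $\re\lambda>0$, and define the polynomials
\[
P_\pm(\zeta)=\big\langle(X_w\mp\rho+\lambda)G\,\big|\,X_u=\pm1\big\rangle .
\]
Then $P_+=Z\cdot(\lambda+\eta)$ has no zero on the closed polydisc. When all $|\zeta_i|=1$, reversing all spins gives
\[
P_-=\Big(\prod_{i\neq u}\zeta_i\Big)\,\overline Z\cdot(\lambda-\overline\eta).
\]
Since $\lambda$ and $\eta$ have nonnegative real parts, $|\lambda-\overline\eta|\le|\lambda+\eta|$. So $|P_-/P_+|\le1$ when all $|\zeta_i|=1$. By the maximum principle, this holds on the whole polydisc.

Now let $\re\bz\ge0$ with $\re z_u>0$. Take $\zeta_g=0$ and $\zeta_i=e^{-2z_i}$ for $i\in V\setminus\{u\}$. Then
\[
\E\big[(F-\rho+\lambda X_u)e^{\bz^\top\bX}\big]=e^{\sum_iz_i}\big(P_+-e^{-2z_u}P_-\big)\ne0 .
\]
Thus $H(\bz)\ne-\lambda$ for every $\lambda$ with $\re\lambda>0$, so $\re H(\bz)\ge0$. The case $\re z_u=0$ follows by continuity.
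\end{proof}

\subsection{Proofs of Results in Section \ref{sec:lattice}}
We use two standard facts about admissible couplings \cite[Chapters IV--V]{Ellis}. In a constant field $h>0$ there is a unique Gibbs state $\P_h$. As $h\downarrow0$, it converges on local functions to the zero field plus state. The GKS, FKG and GHS inequalities pass to these states, and to their tilts by finitely supported nonnegative fields.

\subsubsection{Proof of Theorem \ref{thm:lattice}}
Periodize $\bJ$ and $\bJ'$ on $(\Z/L\Z)^d$, discard the diagonal entries, and apply Theorem \ref{thm:finite} with $h>0$. As $L\to\infty$, every limit point of the torus measures is a Gibbs state, so they converge to the corresponding $\P_h$. Inequalities \eqref{eq:mgf} and \eqref{eq:var} involve only local functions. They follow on letting $L\to\infty$ and then $h\downarrow0$.

Write $m_L(h)$ and $\chi_L(h)$ for the torus quantities of either coupling, and $\chi$ for the susceptibility of its plus state. To obtain \eqref{eq:chi}, it suffices to show that
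\[
\chi\le\liminf_{h\downarrow0}\liminf_{L\to\infty}\chi_L(h),\qquad \limsup_{L\to\infty}\chi_L(h)\le\chi\quad(h>0).
\]
The first bound is Fatou's lemma, since covariances are nonnegative. For the second, $\chi_L(h)=\partial_hm_L(h)$, and $m_L$ is concave on $\R_+$ by GHS. Hence
\[
\limsup_{L\to\infty}\chi_L(h)\le\frac2h\big(\E_hX_0-\E_{h/2}X_0\big).
\]
Tilt $\P_{h/2}$ by an additional field $h/2$ on a finite box. By GHS, the mean of $X_0$ increases by at most $h\chi/2$. As the box grows to $\Z^d$, every limit point of the tilted measures is a Gibbs state in field $h$, and so equals $\P_h$. Therefore $\E_hX_0-\E_{h/2}X_0\le h\chi/2$. \qed

\subsubsection{Proof of Corollary \ref{cor:main}}
(a) By Legendre duality in a one parameter exponential family,
\[
D_\beta(S,\delta)=\sup_{t\ge0}\Big\{t(1+\delta)|S|-\log\E^+_\beta e^{tM_S/m(\beta)}\Big\}.
\]
For each $t$, the expression in braces is nondecreasing in $\beta$ by \eqref{eq:mgf}.

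(b) We first check that $m$ is strictly increasing on $(\beta_c,\infty)$. Let $q=\sum_jQ_{0j}$. On the torus, conditioning on all spins except $X_u$ gives
\[
1-\E(X_uX_w)\ge1-\tanh(\beta q+h)\qquad(w\neq u).
\]
By \eqref{eq:e1}, $\partial_\beta\log m_L\ge(q-o(1))(1-\tanh(\beta q+h))$ as $L\to\infty$. Integrating in $\beta$ and passing to the limit proves strict increase.

Now let $\beta_0\le\beta<\beta'$, and put $x=m(\beta)^2<y=m(\beta')^2$. Inequality \eqref{eq:chi} reads
\begin{equation}\label{eq:xy}
\frac{2\chi(\beta')}y\le\frac{2\chi(\beta)}x-\Big(\frac1x-\frac1y\Big)-\log\frac yx .
\end{equation}
This gives finiteness and strict decrease. For the nearest neighbor model, $\chi$ is finite on $(\beta_c,\infty)$ by \cite{DGR} when $d\ge3$, and by \eqref{eq:upper} below when $d=2$.

(c) Suppose $2\chi(\beta)-1\le x$. Rearranging \eqref{eq:xy} gives
\[
2\chi(\beta')-2\chi(\beta)\le\frac{y-x}x\big(2\chi(\beta)-1\big)-y\log\frac yx\le y-x-y\log\frac yx<0 .
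\]
In particular $2\chi(\beta')-1<y$. So the hypothesis at $\beta_0$ persists at every larger $\beta$, and the display applies to every pair $\beta_0\le\beta<\beta'$. \qed

\subsubsection{Proof of Theorem \ref{thm:planar}}
For $\beta>\beta_c$ put
\[
k=(\sinh2\beta)^{-2}\in(0,1),\qquad z=k^{1/2}+k^{-1/2},\qquad t=\frac4{z^2}=\frac{4k}{(1+k)^2}.
\]
As $\beta$ increases from $\beta_c$ to $\infty$, $t$ decreases from $1$ to $0$. Define $\gamma(\omega)>0$ by $\cosh\gamma(\omega)=z-\cos\omega$.

We use the exact formulas for $m$ and $\chi$ in the form given in \cite[(1.10), (2.2), (3.13), (3.17)--(3.19)]{ONGP}; the expansion of $\chi$ goes back to \cite{WMTB,PT}. They state that $m^2=(1-k^2)^{1/4}$ and $\chi=m^2\sum_{r=2,4,\dots}\chi_r$, where
\[
\chi_r=\frac1{r!}\int_{[-\pi,\pi]^{r-1}}\coth\Big(\frac12\sum_{j=1}^r\gamma_j\Big)\prod_{j=1}^r\frac1{\sinh\gamma_j}\prod_{i<j}\frac{\sin^2\frac12(\omega_i-\omega_j)}{\sinh^2\frac12(\gamma_i+\gamma_j)}\prod_{j=1}^{r-1}\frac{d\omega_j}{2\pi}.
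\]
Here $\gamma_j=\gamma(\omega_j)$ and $\omega_r=-\sum_{j<r}\omega_j$. The integrand decreases in $z$, so each $\chi_r$ increases in $t$. On the other hand,
\begin{equation}\label{eq:dm}
\partial_t\log m^2=-\frac k{8(1-t)}\ge-\frac t{8(1-t)} .
\end{equation}
We show that the growth of $\chi_2$ alone outweighs this loss.

\emph{Step 1: an upper bound on the sum.} We have $|\sin(\omega/2)|\le\sinh(\gamma(\omega)/2)$, and $\sinh$ is superadditive on $\R_+$. So every factor in the product over $i<j$ is at most $1$. Consequently $r!\chi_r\le\sum_{x\in\Z^2}g(x)^r$, where
\[
g(x)=\int_{-\pi}^\pi\frac{e^{\ii x_1\omega-|x_2|\gamma(\omega)}}{\sinh\gamma(\omega)}\frac{d\omega}{2\pi}.
\]
These are the Fourier coefficients of $(z-\cos\omega-\cos\omega')^{-1}$. Let $\omega,\omega'$ be independent and uniform on the circle, and put $U=\cos\omega+\cos\omega'$. The Hausdorff--Young inequality gives
\[
r!\chi_r\le\big(\E(z-U)^{-r/(r-1)}\big)^{r-1}.
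\]

We may write $(\omega,\omega')=(\alpha+\alpha',\alpha-\alpha')$ with $\alpha,\alpha'$ independent and uniform. Then $U=2\cos\alpha\cos\alpha'$. Put
\[
p_j=\E\cos^{2j}\alpha=4^{-j}\binom{2j}j,\qquad w_j=(2j+1)p_j^2 .
\]
By Wallis' formula, $w_j$ decreases from $1$ to $2/\pi$. So $U$ is symmetric, and its even moments are at most those of the uniform law on $[-2,2]$. Expanding in powers of $U/z$, we get
\[
\E(z-U)^{-r/(r-1)}\le\frac{r-1}4\Big((z-2)^{-1/(r-1)}-(z+2)^{-1/(r-1)}\Big).
\]
Since $(a-b)^{r-1}\le a^{r-1}-b^{r-1}$ for $a\ge b\ge0$, it follows that
\[
\chi_r\le c_r\frac{t}{1-t},\qquad c_r=\frac1{r!}\Big(\frac{r-1}4\Big)^{r-1}.
\]
Here $c_2=1/8$ and $c_4=9/512$. Also $c_{r+1}/c_r\le e/4$, so $c_{r+2}\le c_r/2$. The sum of $c_r$ over even $r$ is thus at most $41/256<1/6$, and
\begin{equation}\label{eq:upper}
\sum_{r=2,4,\dots}\chi_r\le\frac t{6(1-t)} .
\end{equation}

\emph{Step 2: the growth of $\chi_2$.} Integrate by parts, and use the identity $\E[\cos\omega'/(c-\cos\omega')^2]=(c^2-1)^{-3/2}$ for $c>1$. This gives
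\[
\chi_2=\frac12\E\frac{\sin^2\omega\,\cosh\gamma(\omega)}{\sinh^5\gamma(\omega)}=\frac16\E\frac{\cos\omega}{\sinh^3\gamma(\omega)}=\frac16\E\frac{\cos\omega\cos\omega'}{(z-U)^2}.
\]
Now $\cos\omega\cos\omega'=\cos^2\alpha+\cos^2\alpha'-1$ and $2p_{j+1}-p_j=p_j\,j/(j+1)$. Expanding again in $U/z$,
\begin{equation}\label{eq:chi2}
\chi_2=\frac1{24}\sum_{j\ge1}\frac{j\,w_j}{j+1}t^{j+1},\qquad\text{so}\qquad\partial_t\chi_2\ge\frac t{12\pi(1-t)^2}.
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:dm}, \eqref{eq:upper} and \eqref{eq:chi2}, for every $K\geq1$,
\[
\partial_t\Big(m^2\sum_{j=1}^K\chi_{2j}\Big)\ge\frac{m^2t}{(1-t)^2}\Big(\frac1{12\pi}-\frac t{48}\Big)>0 .
\]
The lower bound does not depend on $K$. Integrating and letting $K\to\infty$ shows that $\chi$ is strictly increasing in $t$, hence strictly decreasing in $\beta$. By \eqref{eq:upper}, $\chi\to0$ as $t\to0$. By \eqref{eq:chi2}, $\chi\ge m^2\chi_2\geq c(1-t)^{-7/8}$ near $t=1$, for some $c>0$. \qed

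\subsubsection{Proof of Proposition \ref{prop:sharp}}
Put $\ell=\log(n/s)$, and note that $A\to0$. Let $\Cov_{\bmu}$ refer to $\P^+_{\beta,\bmu}$. Suppose all coordinates of $\bmu$ lie in $[0,A]$. By GHS, $\Cov_{\bmu}(X_i,X_j)$ lies between its value in the constant field $A$ and its value under $\P^+_\beta$. The former tends to the latter for fixed $i-j$. Since $\chi<\infty$, it follows that
\begin{equation}\label{eq:block}
(1-o(1))s\chi\le\Cov_{\bmu}(M_S,M_{S'})\le s\chi ,
\end{equation}
uniformly in such $\bmu$, for $S,S'\in\mathcal C_s$ with $|S\cap S'|=(1-o(1))s$. Integrating in the field shows that $A\mathbf 1_S$ raises the mean of $M_{S'}$ by $(1-o(1))As\chi$. Taking $S'=S$ gives the formula for the relative contrast.

\emph{Upper bound.} Choose $\varepsilon>0$ with $c^2\chi>2(1+\varepsilon)$. Scan the cubes $S'$ whose lowest corners lie on a grid of mesh $\lceil s^{1/d}/\ell\rceil$, starting from the lowest corner of the observed cube. There are at most $e^{(1+o(1))\ell}$ of them, and every $S\in\mathcal C_s$ shares $(1-o(1))s$ sites with one of them. Reject if
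\[
\max_{S'}(M_{S'}-sm)>\sqrt{2(1+\varepsilon)s\chi\ell}.
\]
By GHS, $\log\E_\beta^+e^{t(M_{S'}-sm)}\le t^2s\chi/2$ for $t\ge0$. A union bound shows that the Type I error tends to $0$. By FKG, it suffices to bound the Type II error at $\bmu=A\mathbf 1_S$. For the matching $S'$, the mean of $M_{S'}-sm$ is $(1-o(1))c\chi\sqrt{s\ell}$ and its variance is at most $s\chi$. Chebyshev's inequality completes the argument.

\emph{Lower bound.} Suppose $c^2\chi<2$. Take $N=e^{(1+o(1))\ell}$ disjoint cubes $S_1,\dots,S_N$ in $\mathcal C_s$. Let $L_j$ be the likelihood ratio of the alternative $A\mathbf 1_{S_j}$. Under that alternative, $\log L_j$ has mean
\[
\int_0^At\,\Var_{t\mathbf 1_{S_j}}(M_{S_j})\,dt\le c^2\chi\ell/2
\]
and variance at most $c^2\chi\ell$. So for some $\varepsilon>0$, the truncated average
\[
\widetilde L=\frac1N\sum_jL_j\mathbf 1\{L_j\le N^{1-\varepsilon}\}
\]
has null expectation tending to $1$. For $i\ne j$, GHS gives
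\[
\log\E^+_\beta(L_iL_j)=\int_0^A\!\!\int_0^A\Cov_{t\mathbf 1_{S_i}+t'\mathbf 1_{S_j}}(M_{S_i},M_{S_j})\,dt\,dt'\le b_{ij},
\]
where $b_{ij}=A^2\Cov^+_\beta(M_{S_i},M_{S_j})\geq0$. By \eqref{eq:block},
\[
\sum_{j\ne i}b_{ij}\le A^2\big(s\chi-\Var^+_\beta M_{S_i}\big)=o(\ell).
\]
Hence $\sum_{j\ne i}(e^{b_{ij}}-1)\le e^{o(\ell)}$, and $\E^+_\beta\widetilde L^2\le1+N^{-\varepsilon}+N^{-1+o(1)}$. So $\widetilde L\to1$ in $L^2$. The full likelihood ratio $N^{-1}\sum_jL_j$ dominates $\widetilde L$ and has mean $1$, so it tends to $1$ in $L^1$. All tests are therefore asymptotically powerless. \qed

\end{document}
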